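# Variance-Based k-Clustering for Fixed k and d by Rounding and Sorting

Claude

*Autonomous unpublished manuscript*

Hasegawa, Imai, Inaba, Katoh and Nakano showed that an optimum sum-of-squares k-clustering of n points in d dimensions can be found in polynomial time when k and d are fixed. We give a short, self-contained proof that does not enumerate the Voronoi partitions or the hyperplane partitions of the input.

## Abstract

Any two clusters of an optimum k-clustering are separated by a hyperplane whose normal is an integer vector with entries of size $O(n)$, whatever the coordinates of the points are. The proof moves one point from one cluster to another and then rounds one vector. It therefore suffices to try $O(n^{d-1})$ directions, chosen without looking at the points.

For fixed k and d, with unit-cost arithmetic and comparisons and no general position assumption, this approach proves the following.

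- An optimum k-clustering can be found in polynomial time.
- For $k=2$ and $d\ge2$, it can be found in $O(n^d)$ time and $O(n)$ space.
- For $k\ge3$, it can be found in $O(n^{(d+1)(k-1)-1})$ time and $O(n)$ space. For three clusters in the plane the time is $O(n^5)$.

These time bounds are known. The contribution is the proof, whose only algorithmic tool is insertion sort.

## 1 Introduction

Choosing a palette of k colors for an image amounts to dividing points of the color space into k tight groups. With this application in mind, Hasegawa, Imai, Inaba, Katoh and Nakano [7] studied exact algorithms for the following problem, now usually called k-means.

Let S be a set of n points in $\mathbb R^d$, and let $2\le k\le n$. For a nonempty $T\subseteq S$ with centroid c, put $\mathrm{Error}(T)=\sum_{x\in T}|x-c|^2$. A *k-clustering* is a partition of S into nonempty clusters $S_1,\dots,S_k$. It is *optimum* if it minimizes $\sum_i\mathrm{Error}(S_i)$. Allowing empty clusters would not lower the minimum, since splitting a cluster never increases the error.

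The main theorem of [7] is that the problem is solvable in polynomial time for fixed d and k; the bound stated there is $O(n^{dk^2})$. The theorem has two refinements for small k. For $k=2$, the bounds are $O(n^d)$ time and $O(n)$ space. For $k=3$ and $d=2$, they are $O(n^5\log n)$ time and $O(n)$ space, or $O(n^5)$ time and $O(n^2)$ space. These three results are Theorems 2.2–2.4 of [7]. We read the bound $O(n^d)$ as a statement for $d\ge2$, since on a line both that method and ours must first sort the points.

The earlier proofs known to us list all partitions of a certain geometric type. In [7] these are the Voronoi partitions, and the case $k=2$ relies on duality and the topological sweep of an arrangement [5]. Inaba, Katoh and Imai [9] obtain $O(n^{dk+1})$ time from an arrangement of algebraic surfaces. Onn and Schulman [11] use zonotopes, and their result for the vectors $(x,1)$ gives the exponent $(d+1)(k-1)-1$. The recent algorithms for large k also contain such an enumeration, of Voronoi partitions in [3] and of cells of an arrangement in [12].

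The simplest earlier proof that we know guesses a separating hyperplane for each pair of clusters [4, 8]. It has two ingredients. One is an exchange argument showing that optimum clusters are separated. The other is a procedure that lists all hyperplane partitions of an arbitrary point set. That procedure moves hyperplanes onto input points, and must then decide how to distribute the points lying on them, of which there may be many.

We keep the pairwise guessing and remove the listing procedure. The exchange argument already separates the clusters with room to spare, enough to round the normal vector to a fixed grid. This proves the main theorem in Section 2.1. Along a row of the grid, two points change order at most once, so insertion sort replaces the topological sweep (Section 2.2). A longer form of the same rounding gives the refined bound for every $k\ge3$ (Section 2.3).

The exchange inequality is the stopping condition of Hartigan's local search [6], and the resulting gap between clusters was studied by Telgarsky and Vattani [13]. Bai et al. [2] use a related margin to describe a cluster by a polytope with few facets and a few exceptional points. Matoušek [10] discretizes the centers to obtain approximate solutions. We have not found in earlier work the observation that the gap makes a fixed grid of directions *exact*. None of the cited results is assumed below.

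## 2 Exact k-clustering with sum-of-squared error

Throughout, d and k are constants. An arithmetic operation or comparison of real numbers takes unit time, and a real number takes unit space. Rounding occurs only in the analysis. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

Expanding the squares shows that the centroid of T minimizes $\sum_{x\in T}|x-z|^2$ over all z, and that

$$\mathrm{Error}(T)=\sum_{x\in T}|x|^2-\frac1{|T|}\Bigl|\sum_{x\in T}x\Bigr|^2. \tag{1}$$

Fix an optimum clustering $S_1,\dots,S_k$, with centroids $c_1,\dots,c_k$. Each algorithm below examines a list of partitions, ignores those with an empty cluster, and returns the best. For correctness it is enough to show that the fixed optimum is on the list.

### 2.1 Integer directions and k-clustering in polynomial time

We begin with Hartigan's inequality.

**Lemma 2.1** *For $i\ne j$ we have $c_i\neq c_j$, and every $x\in S_i$ satisfies*

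$$|x-c_j|^2-|x-c_i|^2\ \ge\ \frac{|x-c_j|^2}{n}. \tag{2}$$

**Proof.** If $S_i=\{x\}$, then $x=c_i$ and (2) is clear. Otherwise move x to $S_j$. The error of $S_i$ falls by at least $|x-c_i|^2$. By (1) with the origin at $c_j$, the error of $S_j$ rises by $\bigl(1-\frac1{|S_j|+1}\bigr)|x-c_j|^2$. By optimality the rise is at least the fall, which gives (2).

If $c_i=c_j$, then (2) forces all points of $S_i\cup S_j$ to equal $c_i$, which is impossible. □

Let $N=2dn$, and let $U=\{u\in\mathbb Z^d:\|u\|_\infty=N\}$. This set has $O(n^{d-1})$ elements.

**Lemma 2.2** *For $i\ne j$ there is $u\in U$ such that $u\cdot x<u\cdot y$ for all $x\in S_i$ and $y\in S_j$.*

**Proof.** Put $v=c_j-c_i\neq0$. For $x\in S_i$ and $y\in S_j$, put $w=y-x\ne0$. Adding the inequalities (2) for x and for y gives

$$2\,v\cdot w\ \ge\ \frac{|c_j-x|^2+|y-c_i|^2}{n}\ \ge\ \frac{|v+w|^2}{2n}.$$

In particular $v\cdot w\ge0$, so $|v+w|^2\ge|v|^2+|w|^2\ge2|v||w|$. Hence

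$$v\cdot w\ \ge\ \frac{|v||w|}{2n}.$$

This inequality survives multiplying v by a positive number. Scale v so that $\|v\|_\infty=N$, and round its coordinates to nearest integers. The result $u\in U$ does not depend on x or y, and

$$u\cdot w\ \ge\ v\cdot w-|u-v||w|\ \ge\ \Bigl(\frac N{2n}-\frac{\sqrt d}2\Bigr)|w|\ >\ 0. \qquad\square$$

The main theorem follows.

**Theorem 2.1** *For fixed d and k, an optimum k-clustering can be found in $O(n^{dk(k-1)/2+1})$ time and $O(n)$ space.*

**Proof.** For each pair $i<j$, choose $u_{ij}\in U$ and $p_{ij}\in S$. Say that x prefers i to j if $u_{ij}\cdot x\le u_{ij}\cdot p_{ij}$, and j to i otherwise. Give each point the label that it prefers to all others, and discard the choice if some point has no such label.

There are $O(n^{dk(k-1)/2})$ choices, each evaluated in $O(n)$ time. The optimum arises when $u_{ij}$ is given by Lemma 2.2 and $p_{ij}$ maximizes $u_{ij}\cdot x$ over $x\in S_i$. □

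### 2.2 The case of two clusters

Suppose the points are ordered and assigned to $k-1$ clusters. A *scan* moves them one by one, in order, into a new and initially empty cluster, and reports the best clustering that it meets. As in [7], formula (1) lets us update the error in constant time per move, so a scan takes $O(n)$ time.

The orders are supplied by a familiar property of insertion sort.

**Lemma 2.3** *Let t run through an increasing list of $O(n)$ numbers. Suppose each $x\in S$ has a key $\kappa(x,t)$, computable in constant time, and each difference $\kappa(x,t)-\kappa(y,t)$ is monotone in t. Then S can be sorted by key for each t in turn, in $O(n^2)$ total time and $O(n)$ space.*

**Proof.** Apply insertion sort to the order left by the previous value of t. One sort takes $O(n)$ time plus constant time per swap, and it swaps only adjacent points whose keys are strictly out of order. The first sort makes $O(n^2)$ swaps. By monotonicity, each pair is swapped at most once afterwards. □

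**Theorem 2.2** *For fixed $d\ge2$, an optimum 2-clustering can be found in $O(n^d)$ time and $O(n)$ space.*

**Proof.** For each $u\in U$, sort S by $u\cdot x$ and scan. By Lemma 2.2, $S_1$ is a prefix of one of these orders.

The set U is covered by $O(n^{d-2})$ rows. In a row, one coordinate is $\pm N$, a second coordinate t runs from $-N$ to N, and the other $d-2$ coordinates are fixed. The keys are affine in t, so by Lemma 2.3 all sorts and scans of a row take $O(n^2)$ time. □

For $d=1$, one sort followed by one $O(n)$-time scan suffices.

### 2.3 The case of three or more clusters

Theorem 2.1 rounds a direction for every pair of clusters. For the refined bound, we round only along a spanning tree, and also round the ratios of its edge lengths.

Let $M=8dk^3n$, and let G be the set of multiples of $1/M$ in $[-1,1]$. Choose

- a tree on $\{1,\dots,k\}$, with oriented edges numbered $e=1,\dots,k-1$;
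- a vector $u_e\in G^d$ with $\|u_e\|_\infty=1$ for each edge;
- positive numbers $r_2,\dots,r_{k-1}\in G$.

Put $\mu_1=1$ and $\mu_e=r_2\cdots r_e$. There are unique vectors $a_1,\dots,a_k$ with sum zero such that $a_q-a_p=\mu_eu_e$ for each edge $e=(p,q)$.

Let A be the family of all tuples $(a_1,\dots,a_k)$ obtained in this way. It is closed under permuting the labels. The number of choices is $O(n^{(d-1)(k-1)+k-2})=O(n^{d(k-1)-1})$, and they can be listed by nested loops in constant space.

**Lemma 2.4** *There are $(a_1,\dots,a_k)\in A$ and real numbers $b_1,\dots,b_k$ such that the functions $f_i(x)=a_i\cdot x+b_i$ satisfy $f_i(x)>f_j(x)$ whenever $x\in S_i$ and $j\ne i$.*

**Proof.** Take a minimum spanning tree of the centroids in the maximum norm. Orient its edges arbitrarily, and number them so that their lengths satisfy $\lambda_1\ge\dots\ge\lambda_{k-1}>0$. For $e=(p,q)$, put $v_e=(c_q-c_p)/\lambda_e$ and $m_e=(c_p+c_q)/2$. Then

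$$|x-c_p|^2-|x-c_q|^2=2\lambda_e\,v_e\cdot(x-m_e).$$

Round the coordinates of $v_e$ and the ratios $\lambda_e/\lambda_{e-1}$ up to G, obtaining $u_e$ and $r_e$. These define a tuple in A. Since the graph is a tree, we can choose the $b_i$ so that, on every edge,

$$f_q(x)-f_p(x)=\mu_e\,u_e\cdot(x-m_e).$$

Let $x\in S_i$ and $j\ne i$. Let P be the tree path from j to i, and let g be its lowest-numbered edge, which is a longest one. Summing along P gives two identities with the same signs:

$$\frac{|x-c_j|^2-|x-c_i|^2}{2\lambda_g}=\sum_{e\in P}\pm\frac{\lambda_e}{\lambda_g}\,v_e\cdot(x-m_e), \tag{3}$$

$$\frac{f_i(x)-f_j(x)}{\mu_g}=\sum_{e\in P}\pm\frac{\mu_e}{\mu_g}\,u_e\cdot(x-m_e). \tag{4}$$

Put $\rho=|x-c_j|$, so that $|x-c_i|\le\rho$ by (2). Replacing g by the edge $\{i,j\}$ cannot shorten the tree, so

$$0<\lambda_g\le\|c_i-c_j\|_\infty\le2\rho.$$

By (2), the quantity (3) is therefore at least $\rho/(4n)$. Moreover, $\|x-m_e\|_\infty\le\rho+(k-1)\lambda_g\le2k\rho$ for every $e\in P$.

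Each coordinate of $(\lambda_e/\lambda_g)v_e$ is a product of at most k numbers in $[-1,1]$, namely consecutive length ratios and one coordinate of $v_e$. The corresponding coordinate of $(\mu_e/\mu_g)u_e$ is the product of their roundings, so the two differ by at most $k/M$. Thus (3) and (4) differ by at most

$$(k-1)\cdot d\cdot\frac kM\cdot2k\rho\ <\ \frac{\rho}{4n},$$

and (4) is positive. □

It remains to find the offsets $b_i$. They play the role of dual variables in a transportation problem (compare [1]), and we use the standard device of raising them until constraints become tight.

**Theorem 2.3** *For fixed $d\ge1$ and $k\ge3$, an optimum k-clustering can be found in $O(n^{(d+1)(k-1)-1})$ time and $O(n)$ space.*

**Proof.** Start with the functions of Lemma 2.4, and freeze $f_1$. Raise all unfrozen functions at the same rate until one of them equals $f_i(x)$ for some frozen $f_i$ and some $x\in S_i$. Freeze that function and repeat; a step may have length zero. Relabel so that the functions were frozen in the order $1,\dots,k$, and subtract a common constant so that $b_1=0$.

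Let $x\in S_i$. For $j<i$ we still have $f_i(x)>f_j(x)$, because $f_i$ rose at least as much as $f_j$. For $j>i$ we have $f_i(x)\ge f_j(x)$, because the two rose together until $f_i$ was frozen, and the stopping rule applied from then on. So *each point belongs to the first cluster whose function is largest at that point.* Also, for $j\ge2$, the point $p_j\in S$ that stopped $f_j$ gives

$$b_j=\max_{i<j}f_i(p_j)-a_j\cdot p_j. \tag{5}$$

The algorithm tries every tuple in A and all $n^{k-3}$ choices of $p_2,\dots,p_{k-2}$. By (5), these determine $f_1,\dots,f_{k-2}$ and leave at most n candidates for $t=b_{k-1}$, which we sort. For each t in turn, give every point the first label that maximizes $f_1,\dots,f_{k-1}$ there. Then sort the points by

$$\kappa(x,t)=\max_{i<k}f_i(x)-a_k\cdot x$$

and scan. For the right choices, $S_k=\{x\in S:\kappa(x,t)<b_k\}$ is a prefix of the order, and all other points have their correct labels. Hence the scan meets the optimum.

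The key has the form $\max(t,\alpha_x)+\beta_x$, where $\alpha_x$ and $\beta_x$ do not depend on t. The difference of two such functions is monotone in t. By Lemma 2.3, all values of t together take $O(n^2)$ time and $O(n)$ space. The total time is

$$O\bigl(n^{d(k-1)-1}\cdot n^{k-3}\cdot n^2\bigr)=O\bigl(n^{(d+1)(k-1)-1}\bigr). \qquad\square$$

For $k=3$ and $d=2$ this is $O(n^5)$ time and $O(n)$ space, which implies both bounds of [7, Theorem 2.4]. For $k=4$ and $d=3$ it is the bound $O(n^{11})$, which is stated in [7] without proof.

## 3 Concluding Remarks

Optimality was used only in Lemma 2.1. The same algorithms therefore meet every k-clustering that cannot be improved by moving a single point. Unlike the methods of [8, 11], the argument relies on the margin in (2), and we make no claim for general convex objectives.

The ratio-2 approximation in [7] is a separate result with an already short proof, and we do not claim to simplify it. For completeness, here is the usual argument. If q is the point of a cluster T nearest to its centroid c, then

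$$\sum_{x\in T}|x-q|^2=\mathrm{Error}(T)+|T||q-c|^2\le2\,\mathrm{Error}(T).$$

Trying every k input points as centers, and assigning each point to a nearest center, thus gives ratio 2 in $O(n^{k+1})$ time for fixed d and k.
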